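\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rmq}{Remark}
\newtheorem*{example*}{Example}

\newcommand{\EOT}{\textsc{EOT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Leb}{\mathcal{L}}
\DeclareMathOperator{\supp}{supp}

\title{Monge's Problem with Multiple Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equitable and Optimal Transport (EOT) shares a transportation task between agents with different costs. It is a relaxation: the mass at a point may be split between agents and between destinations. We prove that, for distance-type costs and a source with a density, no splitting is needed. There is an optimal solution which partitions the source between the agents and moves it by a single map. If the target also has a density, it is partitioned too and the map is invertible. The result covers strictly convex and polyhedral norms, all planar norms, real-analytic Riemannian and Finsler distances, and a large class of homogeneous costs that are neither convex nor concave. In particular it solves Monge's problem for costs, such as the minimum of several norms, that satisfy neither the triangle inequality nor the twist condition. Among powers of norms the exponent one is the only one for which this holds: for every other exponent, two agents may be forced to split every point in half. As an application, we obtain envy-free and Pareto optimal partitions of two cakes under linked preferences of distance type.
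\end{abstract}

\section{Introduction}
Optimal Transport (OT) has two formulations. Monge asked for a map that moves one distribution onto another at least total distance, and Kantorovich allowed mass to be split. A central result of the theory is that the relaxed problem is still solved by a map when the cost is a norm and the source has a density \cite{EG,CFM,TW,Amb,CdP}. Fair division has a parallel result: fractional shares of a non-atomic cake can be replaced by a partition without changing anyone's utility \cite{DWW,DS}.

Scetbon, Meunier, Atif and Cuturi \cite{SMAC} joined the two subjects. In their $\EOT$ problem, $N$ agents with costs $c_1,\dots,c_N$ move $\mu$ onto $\nu$ so as to minimize the largest individual cost. With negative costs, this is a division of two cakes between agents whose preferences over the cakes are linked. Their formulation is of Kantorovich type. They observe that classical cake-cutting corresponds to a Monge formulation, which they leave aside \cite[Section 3.2]{SMAC}.

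Neither classical result applies to that formulation. The cost of an agent is not an additive function of the sets she receives. By duality, $\EOT$ reduces to an OT problem with cost $\min_i\lambda_ic_i$, but this cost is in general not twisted. It also violates the triangle inequality even when each $c_i$ is a norm, because agents cannot hand over goods on the way.

\textbf{Contributions.} We solve the Monge formulation of $\EOT$ for distance-type costs.
\begin{itemize}
\item In Section~\ref{sec:monge}, we show that a plan which is optimal for some positive weighting of the agents can be replaced by a partition and a map, with the same cost for every agent. This gives Monge solutions of $\EOT$, and new existence theorems for the one-agent Monge problem.
\item In Section~\ref{sec:limits}, we show that the result fails for norms raised to any power $q\neq1$, including the quadratic case. We also show that the usual way of selecting a Monge map fails for two agents.
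\item In Section~\ref{sec:appl}, we apply the result to envy-free division and to the examples of \cite{SMAC}.
\end{itemize}

\section{Related Work}
\paragraph{Monge's Problem.} Following the approach of Sudakov \cite{Sud}, optimal maps were constructed for the Euclidean norm \cite{EG,TW,Amb}, for smooth uniformly convex norms \cite{CFM}, for crystalline norms \cite{AKP}, for strictly convex norms \cite{Car}, and finally for all norms \cite{CdP,BD}. Riemannian and Finsler distances are treated in \cite{FM,BB}. These proofs rely on the triangle inequality. A second line of work \cite{Bre,GM} relies on the twist condition, that is, on the injectivity of $y\mapsto\nabla_xc(x,y)$. When this map is only finite-to-one, optimal plans may need several graphs \cite{Moa}. For plans under additional linear constraints, the recent uniqueness results of \cite{Con} assume a twist or subtwist condition on the Lagrangian cost.

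\paragraph{Equitable Transport and Fair Division.} Later work on $\EOT$ has concerned algorithms for the discrete relaxed problem \cite{HML,LMU}. For one non-atomic cake, Weller \cite{Wel} proved that an envy-free and Pareto optimal partition exists. Cloutier, Nyman and Su \cite{CNS} studied envy-free division of several cakes under linked preferences. We know of no earlier existence theorem for Monge solutions with several different norms.

\paragraph{Purification.} Our proof borrows three ideas. Moving mass around closed polygons without changing line integrals is classical in tomography, where a density with values in $[0,1]$ can be replaced by a set having the same projections in finitely many directions \cite{GKRS}. Finding pure objects among the continuity points of a Baire class one function is a method from convex integration \cite{Kir}. The approximation of transport rays by rays aimed at finitely many points is taken from \cite{Car}. We add two ingredients. The first is that transport rays exist without any convexity of the cost. The second is that the rays of two different agents form exactly closed polygons inside any set of positive measure where both agents are active.

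\section{Monge Solutions of Equitable Transport}
\label{sec:monge}
\paragraph{Notations.} Throughout, $\mu$ and $\nu$ are probability measures on $\R^d$ with finite first moments, and $\Leb$ is the Lebesgue measure. Let $Z:=\R^d\times\R^d\times\{1,\dots,N\}$. We call $(x,y,i)\in Z$ a \emph{parcel} with source $x$, target $y$ and agent $i$. The parcels with $x=y$ are \emph{stationary} and form the set $D$. A \emph{plan} $\gamma=(\gamma_i)_{i=1}^N$ is a positive measure on $Z$ whose first two marginals are $\mu$ and $\nu$. The set of plans is $\Gamma$. The \emph{load} of agent $i$ is $L_i(\gamma):=\int c_i\,d\gamma_i$, and
\begin{equation}\label{eq:eot}
\EOT_{\mathbf c}(\mu,\nu):=\min_{\gamma\in\Gamma}\max_iL_i(\gamma).
\end{equation}
A function $h$ on $\R^d$ is \emph{homogeneous} if $h(rz)=rh(z)$ for all $r\ge0$.

\subsection{Monge Formulation}
\begin{definition}[Monge plans]
A plan is \emph{Monge} if there are a Borel partition $X_1,\dots,X_N$ of $\R^d$ and a Borel map $T$ such that $\gamma_i=(\mathrm{id},T)_\sharp(\mu|_{X_i})$ for all $i$. It is \emph{bijective} if, in addition, $\gamma_i=(T',\mathrm{id})_\sharp(\nu|_{Y_i})$ for a Borel partition $Y_1,\dots,Y_N$ and a Borel map $T'$.
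\end{definition}

\begin{definition}[Distance-type costs]\label{def:costs}
The family $\mathbf c=(c_i)_i$ is of \emph{distance type}, with fees $\kappa_i\in\R$, if it satisfies \textup{(H)} or \textup{(F)}.
\begin{itemize}
\item[\textup{(H)}] $c_i(x,y)=h_i(y-x)+\kappa_i$, where each $h=h_i$ is homogeneous and of one of the following two kinds.
\begin{itemize}
\item[\textup{(a)}] $h=\sigma k$ with $\sigma=\pm1$ and $k$ convex. Among the cones $C(p):=\{z:k(z)=p\cdot z\}$, $p\in\partial k(0)$, those that are neither $\{0\}$ nor a half-line are polyhedral and at most countably many.
\item[\textup{(b)}] $h$ is $C^2$ away from $0$, and the unit sphere is a countable union of compact sets $\Sigma$ such that $|e-e'|\le C_\Sigma|\nabla h(e)-\nabla h(e')|$ for $e,e'\in\Sigma$.
\end{itemize}
\item[\textup{(F)}] $c_i=d_i+\kappa_i$, where $d_i$ is the geodesic distance of a Finsler metric $F_i(x,v)$ on $\R^d$. Here $F_i$ is homogeneous in $v$ and satisfies $C^{-1}|v|\le F_i\le C|v|$. On $\{v\ne0\}$ it is real-analytic and $\partial_v^2F_i^2$ is positive definite.
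\end{itemize}
\end{definition}

Kind (a) contains strictly convex norms with no smoothness assumption, polyhedral norms, and all norms in the plane, symmetric or not. It also contains their negatives and the zero function. Kind (b) requires no convexity. It contains every $h$ that is real-analytic away from $0$ and whose gradient is finite-to-one on the sphere. Indeed, the sphere is a finite union of analytic submanifolds on which $\nabla h$ has constant rank \cite{BM}, and finiteness of the fibers makes $\nabla h$ an immersion on each. A planar example is $r(2+\cos3\theta)$ in polar coordinates.

\medskip\noindent\textbf{Assumption (A).} \emph{The costs are of distance type, $\mu\ll\Leb$, and either all fees vanish or $\mu$ and $\nu$ are mutually singular.}

\subsection{Purification}
Under (A), stationary parcels cost nothing whenever they occur. We therefore identify two plans that differ only in the agents attached to stationary parcels. We say that $\gamma^m\to\gamma$ if $\int\varphi\,d\gamma^m\to\int\varphi\,d\gamma$ for all $\varphi\in C_c(Z\setminus D)$. When $\mu$ and $\nu$ are mutually singular, this is the usual weak convergence. The following is our main result. See Appendix~\ref{prv:main} for the proof.

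\begin{thm}[Purification]\label{thm:main}
Assume \textup{(A)}. Let $\gamma^0$ minimize $\sum_i\lambda_iL_i$ over $\Gamma$ for some $\lambda_1,\dots,\lambda_N>0$, and let
\[
\mathcal K:=\{\gamma\in\Gamma: L_i(\gamma)=L_i(\gamma^0)\text{ for all }i\}.
\]
Then $\mathcal K$ is compact and metrizable, and it contains a dense $G_\delta$ set of Monge plans. If $\nu\ll\Leb$, it contains a dense $G_\delta$ set of bijective Monge plans.
\end{thm}

The proof has three steps. First, a source point can slide a short way along its transport ray and remain optimal. Second, where two kinds of parcels share their sources, we slide alternately along the two families of rays for $d+2$ random times. There are more times than coordinates, so two different chains reach the same point with the same load for each agent, and together they form a closed polygon. Third, shifting parcels around such polygons creates oscillations of fixed amplitude at arbitrarily small scales. A Baire generic element of $\mathcal K$ admits no such oscillations.

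\subsection{An Equitable and Optimal Partition}
As in \cite{SMAC}, costs of constant sign describe either a transportation problem or a division of goods. See Appendix~\ref{prv:eot} for the proofs of the next two results.

\begin{thm}[$\EOT$ has Monge solutions]\label{thm:eot}
Assume \textup{(A)}, and assume that the costs are all positive, or all negative, at the points $(x,y)\in\supp\mu\times\supp\nu$ with $x\ne y$. Then there are a partition $X_1,\dots,X_N$ and a map $T$ with $T_\sharp\mu=\nu$ such that
\[
\int_{X_i}c_i(x,T(x))\,d\mu(x)=\EOT_{\mathbf c}(\mu,\nu)\qquad\text{for all }i.
\]
If $\nu\ll\Leb$, this solution can be chosen bijective.
\end{thm}

\begin{cor}[Monge's problem without the triangle inequality]\label{cor:monge}
Under \textup{(A)}, the OT problem between $\mu$ and $\nu$ with cost $\min_ic_i$ is solved by a map.
\end{cor}

The corollary applies, for instance, to the minimum of finitely many $\ell_p$ norms with positive weights, to the minimum of finitely many Riemannian distances as in (F), and to a single cost of kind (b).

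\section{Limits of Purification}
\label{sec:limits}
Consider the two Euclidean norms on $\R^2$ whose squares are
\[
Q_1(z)=z_1^2+2z_2^2,\qquad Q_2(z)=2z_1^2+z_2^2 .
\]
For one agent, a power $q>1$ of a norm is the easiest case of the theory. With two agents the situation is reversed. See Appendix~\ref{prv:neg} for the proof and for the example below.

\begin{thm}[The exponent must be one]\label{thm:neg}
Let $q>0$, $q\ne1$, and $c_i(x,y)=Q_i(y-x)^{q/2}$. There are $\mu,\nu$ with smooth densities and disjoint compact supports such that \eqref{eq:eot} has a unique solution, and in this solution both agents have source marginal $\mu/2$.
\end{thm}

\begin{example*}
For one agent with the Euclidean distance, a map is obtained by minimizing $\int|y-x|^2$ among optimal plans. This fails for two agents, even with $q=1$. Let $\mu$ be uniform on a small disc, and let $\nu$ be the average of its translates by $(2,1)$ and $(1,2)$. Then the unique solution of \eqref{eq:eot} selected in this way splits every point in half.
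\end{example*}

\begin{rmq}[Fees]
The last condition in \textup{(A)} cannot be dropped from Theorem~\ref{thm:main}. On $\R$, take $c_1=|y-x|$, $c_2=1$, $\mu$ uniform on $[0,1]$ and $\nu$ uniform on $[0,1]\cup[3,4]$. The minimum of $L_1+L_2$ is $1/2$, and it is attained only if half of the mass at each point stays in place.
\end{rmq}

\begin{rmq}[Cases left open]
For $d\ge3$ we do not cover every norm, whereas \cite{CdP} does for $N=1$. A norm whose unit ball is a round cylinder is an example. We also do not know whether analyticity can be replaced by smoothness in \textup{(F)}.
\end{rmq}

\section{Other Applications}
\label{sec:appl}
\paragraph{Envy-free Division of Two Cakes.} View $\mu$ and $\nu$ as cakes and $u_i:=-c_i$ as utilities. Agent $i$ values pieces $X,Y$ of equal mass at $V_i(X,Y):=\max_\pi\int u_i\,d\pi$, where $\pi$ ranges over the couplings of $\mu|_X$ and $\nu|_Y$. Thus she may pair up another agent's pieces in her own way when she compares them with hers. We obtain a two-cake version of Weller's theorem. See Appendix~\ref{prv:ef} for the proof.

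\begin{cor}[Envy-free and efficient partitions]\label{cor:ef}
Let $\mu,\nu\ll\Leb$ be mutually singular with compact supports. Let $\mathbf c$ be of distance type, with $u_i>0$ on $\supp\mu\times\supp\nu$. Then there is a bijective Monge plan which is Pareto optimal among all plans and satisfies $V_i(X_i,Y_i)\ge V_i(X_j,Y_j)$ for all $i,j$.
\end{cor}

\paragraph{Transport in the Wind.} The sequential model of \cite{SMAC} has daily costs of the form $|y-x|-w_i\cdot(y-x)$ with $|w_i|<1$. These are of kind (a). By Theorem~\ref{thm:eot}, a stock with a density can be shipped optimally with each location emptied on a single day towards a single destination. By case (F), the same holds for analytic wind fields $w_i(x)$ with $\sup|w_i|<1$.

\paragraph{Dudley Metric.} By \cite[Proposition 4]{SMAC}, the Dudley metric $\beta$ equals $\EOT$ for the costs $2\cdot\mathbf 1_{x\ne y}$ and $|y-x|$. For mutually singular measures, the first cost is a constant fee. If moreover $\mu\ll\Leb$, there are a set $X$ and a map $T$ with $T_\sharp\mu=\nu$ such that $\beta(\mu,\nu)=2\mu(X)=\int_{\R^d\setminus X}|T(x)-x|\,d\mu(x)$.

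\clearpage
\appendix
\section*{Supplementary material}
\section{Proofs}

\subsection{Notations}\label{prv:not}
Distance-type costs are Lipschitz. The set $\Gamma$ is weakly compact, and each $L_i$ is continuous on it because the marginals are fixed and have finite first moments. Definition~\ref{def:costs} is stable under multiplying each cost by a positive constant and under exchanging $x$ and $y$. In the proof of Theorem~\ref{thm:main} we may therefore take $\lambda_i=1$.

The minimum of $\sum_iL_i$ is the OT cost for $c:=\min_ic_i$. By Kantorovich duality \cite[Theorem 5.10]{Vil}, it equals $\int f\,d\mu+\int g\,d\nu$ for some $f,g$ with $f(x)+g(y)\le c(x,y)$ everywhere. We can take $f$ and $g$ to be $c$-transforms of each other, hence Lipschitz. The minimizers are then exactly the plans concentrated on the set of \emph{tight} parcels
\[
S:=\{(x,y,i):f(x)+g(y)=c_i(x,y)\}.
\]
Where $f$ is differentiable we put $p:=-\nabla f$.

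For an agent $i$ and a closed set $B\subset\R^d$, let
\[
f_{i,B}(x):=\inf_{y\in B}\big(c_i(x,y)-g(y)\big),\qquad f_i:=f_{i,\R^d}.
\]
This function is Lipschitz and at least $f$. It equals $f$ at the source $x$ of any tight parcel $(x,y,i)$ with $y\in B$. At such a point, $\nabla f_{i,B}(x)=-p(x)$ if both functions are differentiable. We will use countably many sets $B$. Since $\mu\ll\Leb$, we may discard all parcels at whose source $f$ or one of these functions is not differentiable.

We also use Alexandrov's theorem \cite[Theorem 14.25]{Vil} in the following form. If $u$ is semiconcave on an open set, then for almost every $x$ there is an integer $M$ such that the ball $B(x,1/M)$ lies in that set and, on this ball,
\begin{equation}\label{eq:alex}
u(\xi)\ge u(x)+\nabla u(x)\cdot(\xi-x)-M|\xi-x|^2,\qquad |\nabla u(\xi)-\nabla u(x)|\le M|\xi-x|,
\end{equation}
the second inequality holding wherever $\nabla u(\xi)$ exists.

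\subsection{Sliding along Rays}\label{prv:slide}
\begin{definition}[Sliding piece]
Let $P\subset S\setminus D$ be a compact set of parcels of one agent $i$, and suppose $f$ is differentiable on its set of sources $A$. In case \textup{(H)}, let $\Psi_s(x,p):=(x+s\,a(p),p)$, where $a$ is a Borel map into the unit sphere, chosen with $P$. In case \textup{(F)}, let $\Psi_s$ be the Hamiltonian flow of the dual norm $F_i^*(x,p)$ on $\{p\ne0\}$. Let $\Phi_s(x)$ be the first component of $\Psi_s(x,p(x))$.

We call $P$ a \emph{sliding piece} if there is $\delta>0$ such that the following hold for $0<s<\delta$.
\begin{enumerate}[label=\textup{(S\arabic*)}]
\item $(\Phi_s)_\sharp(\Leb|_A)\le2\Leb$. Moreover, $s\mapsto\Phi_s(x)$ is injective on $[0,\delta)$ for each $x\in A$.
\item If $x$ and $x':=\Phi_s(x)$ both lie in $A$, then $\Psi_s(x,p(x))=(x',p(x'))$. Moreover, a parcel of $P$ whose source is one of $x,x'$ remains tight when its source is replaced by the other.
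\item In the same situation, $f(x)-f(x')=s\,\ell(p(x))$, where $\ell(p)=p\cdot a(p)$ in case \textup{(H)} and $\ell=1$ in case \textup{(F)}. Moreover, $c_i(x^-,x^+)-\kappa_i=f(x^-)-f(x^+)$, where $(x^-,x^+)$ is $(x,x')$ or $(x',x)$, the choice depending only on $P$.
\end{enumerate}
\end{definition}

In both cases $|\Phi_s(x)-x|\le Cs$. In case (F) the flow is complete and real-analytic.

\begin{lemma}\label{lem:slide}
Let $\gamma\in\Gamma$ be concentrated on $S$. Then countably many sliding pieces cover $\gamma$-almost all of $Z\setminus D$.
\end{lemma}

\begin{proof}
The properties (S1)--(S3) pass to subsets. By inner regularity, it suffices to cover $\gamma$-almost all of $S\setminus D$ by countably many Borel sets having these properties. We may thus fix an agent $i$ and two closed rational balls $B',B$ at distance $r>0$, and consider only tight parcels with source in the interior of $B'$ and target in $B$. We write $z=y-x$ and $h=h_i$, and we decrease $\delta<r$ as needed.

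\medskip\noindent\emph{Case \textup{(H)(a)}.}
The function $c_i(\cdot,y)-f$ is minimal at $x$, so $h(z+\zeta)\ge h(z)+p(x)\cdot\zeta+o(|\zeta|)$. For either sign $\sigma$ this gives $\sigma p(x)\in\partial k(z)$, that is, $z\in C(\sigma p(x))$.

If this cone is a half-line, let $b$ be its unit vector, which is a Borel function of $p(x)$. Otherwise $z$ lies in the relative interior of a nonzero face $G$ of one of countably many polyhedral cones. We then fix the cone and the face, and let $b$ be a fixed unit vector of $G$. After a further countable splitting, in both situations $z-sb\in C(\sigma p(x))$ for $0\le s\le\delta$. Put $a:=\sigma b$.

Fix a parcel $(x,y,i)$ of the piece, its vector $b$, and $x'=x+\sigma sb$. Subadditivity of $k$ gives
\begin{equation}\label{eq:sub}
c_i(\xi,\eta)\le c_i(\xi+\sigma sb,\eta)+sk(b)\qquad\text{for all }\xi,\eta.
\end{equation}
Equality holds at $(\xi,\eta)=(x,y)$, since $k$ is linear on $C(\sigma p(x))$. Hence $f_i(\xi)\le f_i(\xi+\sigma sb)+sk(b)$ for all $\xi$, while
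\[
f_i(x)=c_i(x',y)-g(y)+sk(b)\ge f_i(x')+sk(b).
\]
So equality holds here, and $\xi\mapsto f_i(\xi+\sigma sb)-f_i(\xi)$ is minimal at $x$. Suppose $x'\in A$. It follows that $p(x')=p(x)$, that $(x',y,i)$ is tight, and that $f(x)-f(x')=sk(b)=s\,p(x)\cdot a$. If $(x',y',i)$ is tight, then \eqref{eq:sub} gives $c_i(x,y')-g(y')\le f(x)$, so $(x,y',i)$ is tight. This proves (S2) and (S3), with the ordering $x^+=x^-+sb$.

Injectivity in $s$ is clear, and the bound in (S1) is trivial when $b$ is constant. In the half-line case, let $(y_j)$ be dense in $B$ and put $k_m:=k+|\cdot|/m$. For $x\in A$, let $y^m(x)$ be the first minimizer of $\sigma k_m(y_j-x)-g(y_j)$ among $y_1,\dots,y_m$. Let $b_m(x)$ be the unit vector from $x$ to $y^m(x)$, and put $\Phi^m_s(x):=x+\sigma sb_m(x)$. Every limit point $y^*$ of $y^m(x)$ makes $(x,y^*,i)$ tight, so $y^*-x$ lies on the half-line $C(\sigma p(x))$. Thus $\Phi_s^m\to\Phi_s$ pointwise on $A$.

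We claim that $\Phi^m_s$ is injective on $A$. Let $w=\Phi_s^m(x)$. As in \eqref{eq:sub},
\[
\sigma k_m(y_j-x)\le\sigma k_m(y_j-w)+sk_m(b_m(x)),
\]
with equality for $y_j=y^m(x)$. Because of the Euclidean term in $k_m$, equality forces $y_j\in w+\R_+b_m(x)$. Hence every minimizer of $\sigma k_m(y_j-w)-g(y_j)$ over $j\le m$ lies on this half-line. Since $w\notin B$, the point $w$ determines $b_m(x)$, and therefore $x$.

On $\{y^m=y_j\}$, the map $\Phi_s^m$ is the restriction of a smooth map with Jacobian $(1-\sigma s/|y_j-x|)^{d-1}$, which is at least $1/2$ for small $\delta$. So $(\Phi^m_s)_\sharp(\Leb|_A)\le2\Leb$, and this bound passes to the limit.

\medskip\noindent\emph{Case \textup{(H)(b)}.}
The function $u:=f_{i,B}$ is semiconcave in the interior of $B'$, as an infimum of functions with uniformly bounded Hessians. After a countable splitting, \eqref{eq:alex} holds at every $x\in A$ with one constant $M$, the diameter of $A$ is less than $1/M$, and all directions $e=z/|z|$ lie in one set $\Sigma$. Tightness gives $p(x)=\nabla h(e)$. Let $a$ be the inverse of $\nabla h|_\Sigma$, extended by a constant. Then $x\mapsto e=a(p(x))$ is Lipschitz on $A$, which gives (S1) for small $\delta$.

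Let $(x,y,i)$ and $(x',y',i)$ be parcels of the piece, with directions $e,e'$ and with $x'=x+se$. Write $\Delta(\xi,\eta):=c_i(\xi,\eta)-f(\xi)-g(\eta)\ge0$. By \eqref{eq:alex}, the function
\[
\psi(\xi):=c_i(\xi,y)-g(y)-f(x')+p(x')\cdot(\xi-x')+M|\xi-x'|^2
\]
is nonnegative on $B(x',1/M)$. Its first and second derivatives there are bounded uniformly over the piece. We have $\psi(x')=\Delta(x',y)$. We also have $\nabla\psi(x')=p(x')-p(x)$, because $y-x'$ has direction $e$. Evaluating $\psi$ at $x'-t\nabla\psi(x')$ for a small fixed $t>0$ gives
\begin{equation}\label{eq:lower}
\Delta(x',y)\ge\tfrac t2|p(x')-p(x)|^2\ge\tfrac t2C_\Sigma^{-2}|e-e'|^2 .
\end{equation}

Next we bound the same quantity from above. With $z'=y'-x'$, tightness of the two parcels gives
\[
\Delta(x',y)+\Delta(x,y')=h(z'+se)-h(z')-sh(e)=\int_0^s\big(\nabla h(e_\tau)\cdot e-h(e)\big)\,d\tau,
\]
where $e_\tau$ is the direction of $z'+\tau e\ne0$. By Euler's identity, the integrand equals $h(e_\tau)+\nabla h(e_\tau)\cdot(e-e_\tau)-h(e)$, which is $O(|e-e_\tau|^2)$. Moreover $|e-e_\tau|\le|e-e'|$. Hence
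\begin{equation}\label{eq:upper}
\Delta(x',y)+\Delta(x,y')\le Cs|e-e'|^2 .
\end{equation}
For small $\delta$, \eqref{eq:lower} and \eqref{eq:upper} force $e=e'$. Thus $p(x')=p(x)$ and $\Delta(x',y)=\Delta(x,y')=0$, which is (S2). Finally $f(x)-f(x')=c_i(x,y)-c_i(x',y)=sh(e)=s\,p(x)\cdot e$, which is (S3) with $x^-=x$.

\medskip\noindent\emph{Case \textup{(F)}.}
Let $\alpha:[0,R]\to\R^d$ be a unit-speed minimizing geodesic from $x$ to $y$. Take $\delta$ smaller than all such lengths $R$. The triangle inequality gives $f_i(\xi)\le d_i(\xi,\xi')+f_i(\xi')$, and tightness then gives $f_i(\alpha(s))=f_i(x)-s$.

Suppose $f_i$ is differentiable at $\alpha(s)$, with $s<R$. Then $-\nabla f_i(\alpha(s))\cdot v\le F_i(\alpha(s),v)$ for all $v$, with equality at $v=\dot\alpha(s)$. Hence $-\nabla f_i(\alpha(s))=\partial_vF_i(\alpha(s),\dot\alpha(s))$. Taking $s=0$ shows that $\Phi_s(x)=\alpha(s)$. If $x'=\alpha(s)\in A$, we also get $\Psi_s(x,p(x))=(x',p(x'))$ and $f(x)-f(x')=s=d_i(x,x')$. The parcel $(x',y,i)$ is then tight since $d_i(x',y)=R-s$. If $(x',y',i)$ is tight, so is $(x,y',i)$, since $d_i(x,y')\le s+d_i(x',y')$. This proves (S2) and (S3).

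For (S1), consider the curve $\alpha(s)+(1-s/R)\zeta$ from $x+\zeta$ to $y$. Its length is a $C^2$ function of $\zeta$ near $0$, with bounds that are uniform for $x\in B'$ and $y\in B$. So $f_{i,B}$ is semiconcave in the interior of $B'$. By \eqref{eq:alex} and a countable splitting, we may assume that $p$ is Lipschitz on $A$. Then $\Phi_s-\mathrm{id}$ has Lipschitz constant $O(s)$ on $A$, which gives the bound. Injectivity in $s$ holds because $\alpha$ is minimizing.
\end{proof}

\subsection{Closed Polygons}
Put $n:=d+2$. Let $\tau(j)=1$ for odd $j$ and $\tau(j)=2$ for even $j$.

\begin{lemma}\label{lem:loop}
Let $P_1,P_2$ be sliding pieces, possibly equal, with source sets $A_1,A_2$, flows $\Psi^1,\Psi^2$ and maps $\Phi^1,\Phi^2$. Let $E\subset A_1\cap A_2$ be compact with $\Leb(E)>0$. For all small $\varepsilon>0$ there is a measure $\omega$ of mass at least $\Leb(E)/2$ on pairs of chains $(x_0,\dots,x_n)$, $(x_0',\dots,x_n')$ in $E$, such that:
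\begin{enumerate}[label=\textup{(L\arabic*)}]
\item $x_0=x_0'$ and $x_n=x_n'$. For each $j\ge1$, $x_j=\Phi^{\tau(j)}_{s_j}(x_{j-1})$ and $x'_j=\Phi^{\tau(j)}_{s'_j}(x'_{j-1})$ for some $s_j,s'_j\in(0,\varepsilon)$.
\item The image of $\omega$ under each coordinate $x_j$ or $x_j'$ is at most $2^n\Leb|_E$.
\item The signed measure $\chi:=\sum_{j\text{ odd}}\big(\delta_{x_j}-\delta_{x_{j-1}}-\delta_{x'_j}+\delta_{x'_{j-1}}\big)$ is nonzero, and $\int f\,d\chi=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m$ be the product of $\Leb|_E$ with the uniform probability on $(0,\varepsilon)^n$. For $(x,\mathbf s)\in E\times(0,\varepsilon)^n$, put $x_0=x$ and let $x_j$ be the first component of
\[
\Psi^{\tau(j)}_{s_j}\circ\dots\circ\Psi^{\tau(1)}_{s_1}(x,p(x)).
\]
By (S2), if $x_0,\dots,x_{j-1}\in E$, then $x_j=\Phi_{s_j}^{\tau(j)}(x_{j-1})$. Call $(x,\mathbf s)$ \emph{good} if $x_0,\dots,x_n$ lie in $E$ and are pairwise distinct.

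\emph{Most chains are good.} Fix $\mathbf s$, and restrict $\Leb$ to the points $x$ for which $x_0,\dots,x_{j-1}\in E$. By (S1), the image of this measure under $x_j$ is at most $2^j\Leb$. It is carried by the $C\varepsilon$-neighborhood $E_\varepsilon$ of $E$. So the mass that first leaves $E$ at step $j$ is at most $2^j\Leb(E_\varepsilon\setminus E)$, which tends to $0$ since $E$ is compact. Given $x_0,\dots,x_{j-1}\in E$, the point $x_j$ depends injectively on $s_j$, so it almost surely differs from them. Hence, for small $\varepsilon$, the pairs that are not good have $m$-mass at most $\Leb(E)/4$.

\emph{Chains are not determined by their ends.} Define
\[
\Theta_x(\mathbf s):=\Big(x_n,\ \sum_{j\text{ odd}}s_j\Big)\in\R^{d+1}.
\]
For fixed $x$, this map is affine in case (H) and real-analytic in case (F). Outside a relatively closed null subset of the cube, it therefore has constant rank, at most $d+1<n$. By the constant rank theorem and Fubini's theorem, a Borel subset of the cube that meets every fiber of $\Theta_x$ in a countable set is null. Disintegrate $m$ with respect to $(x,\mathbf s)\mapsto(x,\Theta_x(\mathbf s))$. The points that are atoms of their own conditional measure form a Borel set meeting each fiber in a countable set. This set is $m$-null, so almost every conditional measure is non-atomic.

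\emph{Construction.} Draw $(x,\mathbf s)$ from $m$. Then draw $\mathbf s'$ independently from the conditional measure given $(x,\Theta_x(\mathbf s))$. Both $(x,\mathbf s)$ and $(x,\mathbf s')$ are distributed according to $m$. Let $\omega$ be the distribution of the two chains, restricted to the event that both are good. Its mass is at least $\Leb(E)/2$, and (L1) and (L2) hold.

If $\chi=0$, then the two chains have the same set of vertices, since each has distinct vertices and they share their ends. By injectivity in $s$, this leaves finitely many choices of $\mathbf s'$ for given $(x,\mathbf s)$. This event is null, and we discard it. Finally, let $\ell_1$ be the function of (S3) for $P_1$. Its value is the same at all vertices of both chains, since in case (H) the vector $p$ is constant along them. Thus
\[
\int f\,d\chi=-\ell_1(p(x))\sum_{j\text{ odd}}(s_j-s'_j)=0.\qedhere
\]
\end{proof}

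\subsection{Proof of Theorem~\ref{thm:main}}\label{prv:main}
\begin{proof}
\emph{Step 1: reduction to a claim.}
Before the identification of stationary parcels, $\mathcal K$ is weakly compact. After it, $\mathcal K$ is a continuous image of this set in the space of subprobability measures on $Z\setminus D$ with the vague topology. It is therefore compact and metrizable. All its elements are concentrated on $S$.

Disintegrate $\gamma\in\mathcal K$ with respect to the source, as $\gamma=\int\gamma_x\,d\mu(x)$. For $\varphi\in C_c(Z\setminus D)$, put $m_\varphi^\gamma(x):=\int\varphi\,d\gamma_x$. The map $\gamma\mapsto m_\varphi^\gamma$ is continuous into $L^2(\mu)$ with its weak topology. So $J_\varphi(\gamma):=\|m^\gamma_\varphi\|_{L^2(\mu)}$ is bounded and lower semi-continuous, and by Baire's theorem its continuity points form a dense $G_\delta$ set.

\smallskip\noindent\textbf{Claim.} \emph{If $J_\varphi$ is continuous at $\gamma$, then $\varphi$ is $\gamma_x$-almost surely constant for $\mu$-almost every $x$.}
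\smallskip

Apply the claim to a countable family of functions $\varphi$ that is dense for the uniform norm. Such a family separates the points of $Z\setminus D$ from one another and from $D$. Hence, for $\gamma$ in a dense $G_\delta$ set, almost every $\gamma_x$ is a Dirac mass or is concentrated on $D$. After giving all stationary parcels to agent $1$, such a plan is Monge. If $\nu\ll\Leb$, we exchange the roles of sources and targets and intersect the two dense $G_\delta$ sets.

It remains to prove the claim. At a continuity point of $J_\varphi$, the convergence $\gamma^\varepsilon\to\gamma$ in $\mathcal K$ implies $m_\varphi^{\gamma^\varepsilon}\to m_\varphi^\gamma$ strongly in $L^2(\mu)$, since we have weak convergence and convergence of the norms. Suppose that the conclusion of the claim fails. We construct $\gamma^\varepsilon\to\gamma$ in $\mathcal K$ such that $\|m_\varphi^{\gamma^\varepsilon}-m_\varphi^\gamma\|_{L^1(\mu)}$ stays bounded below.

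\medskip\noindent\emph{Step 2: two kinds of parcels with common sources.}
For $x$ in a set of positive $\mu$-measure, the law of $\varphi$ under $\gamma_x$ has two distinct points in its support. By Lemma~\ref{lem:slide} and countability, we can find rationals $r_1\ne r_2$ and sets $P_1,P_2$, each a sliding piece or $D$, such that the disjoint sets
\[
W_l:=P_l\cap\Big\{|\varphi-r_l|<\frac{|r_1-r_2|}{20n}\Big\},\qquad l=1,2,
\]
both have positive $\gamma_x$-measure for $x$ in a set of positive $\mu$-measure. Since $\varphi=0$ on $D$, we may assume that $P_1$ is a sliding piece.

Let $K^l_x$ be the law of (target, agent) under $\gamma_x$ conditioned on $W_l$. Since $\mu\ll\Leb$, there are $\theta>0$ and a compact set $E$ with $\Leb(E)>0$, consisting of sources of both $P_1$ and $P_2$, such that
\begin{equation}\label{eq:room}
\theta\int_E\delta_x\otimes(K^1_x+K^2_x)\,dx\le\gamma .
\end{equation}
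Write $[x\to x']_l:=(\delta_{x'}-\delta_x)\otimes K^l_x$. This signed measure takes a unit of parcels of kind $l$ and changes their source from $x$ to $x'$, keeping their targets and agents. If a parcel remains tight under this change, its cost changes by $f(x')-f(x)$.

\medskip\noindent\emph{Step 3: elementary exchanges.}
Suppose first that $P_2$ is a sliding piece. Take $\omega$ and $\chi$ from Lemma~\ref{lem:loop}. To each pair of chains attach the exchange
\[
R:=\sum_{j=1}^n\Big([x_{j-1}\to x_j]_{\tau(j)}+[x'_j\to x'_{j-1}]_{\tau(j)}\Big).
\]
The target marginal of $R$ is zero. The terms of kind $1$ have source marginal $\chi$. By (L1), those of kind $2$ have source marginal $-\chi$. The new parcels are tight by (S2). So the two kinds of terms change the loads of their respective agents by $\int f\,d\chi$ and $-\int f\,d\chi$, and both vanish by (L3).

Suppose next that $P_2=D$. Then $\mu$ and $\nu$ are not mutually singular, so the fees vanish. Let $\omega$ be the Lebesgue measure on $\{x\in E:\Phi^1_\varepsilon(x)\in E\}$. As in Lemma~\ref{lem:loop}, its mass is at least $\Leb(E)/2$ for small $\varepsilon$. Let $i$ be the agent of $P_1$, and let $(x^-,x^+)$ be the ordering of $x$ and $\Phi^1_\varepsilon(x)$ given by (S3). Put $\chi:=\delta_{x^+}-\delta_{x^-}$ and
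\[
R:=[x^-\to x^+]_1+\delta_{(x^-,x^+,i)}-\delta_{x^+}\otimes K^2_{x^+}.
\]
Both marginals of $R$ vanish. The load of agent $i$ changes by $f(x^+)-f(x^-)+c_i(x^-,x^+)=0$, and the stationary parcels removed have zero cost. The images of $\omega$ under $x^-$ and $x^+$ are at most $2\Leb|_E$.

In both cases, put $\eta:=\theta/(2n2^n)$. For a measurable set $\Omega$ of exchanges, define
\[
\gamma^\varepsilon:=\gamma+\eta\int_\Omega R\,d\omega .
\]
Each $R$ removes at most $2n$ units of mass, each at a point whose distribution under $\omega$ is at most $2^n\Leb|_E$. So $\gamma^\varepsilon\ge0$ by \eqref{eq:room}, and hence $\gamma^\varepsilon\in\mathcal K$. Every parcel that is modified either moves by $O(\varepsilon)$ or lies within $O(\varepsilon)$ of $D$. Therefore $\gamma^\varepsilon\to\gamma$, whatever the choice of $\Omega$ for each $\varepsilon$.

\medskip\noindent\emph{Step 4: choosing exchanges that do not cancel.}
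Each $\chi$ is a nonzero integer combination of Dirac masses, with total mass zero. Fix $\varepsilon$, and take a grid of cubes so fine that, for at least half of the mass of $\omega$, the atoms of $\chi$ lie in distinct cubes. Let $U$ be a random union of the cubes meeting $E$, each chosen independently with probability $1/2$. For such a $\chi$, the integer $\chi(U)$ has a symmetric law and is nonzero with probability at least $1/2$. So there is a choice of $U$ for which
\[
\Omega:=\{\chi(U)\ge1\}\qquad\text{satisfies}\qquad\omega(\Omega)\ge\Leb(E)/16 .
\]

Each $R$ is a signed sum of at most $4n$ probability measures. On those of kind $l$, uniform continuity shows that $\varphi$ is within $|r_1-r_2|/(8n)$ of $r_l$ for small $\varepsilon$. When $P_2=D$, we count the last two terms of $R$ as being of kind $2$; the function $\varphi$ vanishes on both. Therefore
\[
\Big|\int\mathbf 1_U(x)\,\varphi\,dR-(r_1-r_2)\chi(U)\Big|\le\frac{|r_1-r_2|}2 .
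\]
Integrating over $\Omega$ gives
\[
\Big|\int_U\big(m^{\gamma^\varepsilon}_\varphi-m^\gamma_\varphi\big)\,d\mu\Big|\ge\frac{\eta\,|r_1-r_2|\,\Leb(E)}{32}.
\]
The right-hand side is positive and independent of $\varepsilon$. This proves the claim and the theorem.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:eot} and Corollary~\ref{cor:monge}}\label{prv:eot}
\begin{proof}[Proof of Theorem~\ref{thm:eot}]
Let $t:=\EOT_{\mathbf c}(\mu,\nu)$ and let $\gamma^0$ solve \eqref{eq:eot}. The set of load vectors is compact and convex. By the minimax theorem, there is a probability vector $\lambda$ with $\min_\Gamma\sum_i\lambda_iL_i=t$, and $\gamma^0$ attains this minimum. We check that all $\lambda_i$ are positive.

Suppose the costs are positive. If $\mu=\nu$, the fees vanish and the identity map is a solution. Otherwise every plan moves some mass, so $t>0$. If $\lambda_i=0$, giving all parcels to agent $i$ would make the weighted sum zero, a contradiction.

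Suppose the costs are negative. The plan $\gamma_i=\mu\otimes\nu/N$ shows that $t<0$, so every agent has non-stationary parcels in $\gamma^0$. If $\lambda_i=0$, giving those of agent $i$ to an agent of positive weight would lower the weighted sum, a contradiction.

Since $L_i(\gamma^0)\le t$ and $\sum_i\lambda_iL_i(\gamma^0)=t$, all loads of $\gamma^0$ equal $t$. We conclude by Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:monge}]
The OT cost for $\min_ic_i$ is $\min_\Gamma\sum_iL_i$. Apply Theorem~\ref{thm:main} with $\lambda_i=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:neg}}\label{prv:neg}
\begin{proof}
Let $H_i:=Q_i^{q/2}$, $z^1:=(2,1)$ and $z^2:=(1,2)$. We have $Q_i(z^i)=6$ and $\nabla Q_i(z^i)=(4,4)$, while $Q_j(z^i)=9$ for $j\ne i$. In particular $p_0:=\nabla H_i(z^i)$ does not depend on $i$. Since $q\ne1$, the matrix $G_i:=D^2H_i(z^i)$ is invertible. Choose $M$ such that both matrices $G_i+2MI$ are positive definite. Near $0$, define
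\[
f(x):=-p_0\cdot x-M|x|^2,\qquad T_i(x):=x+(\nabla H_i)^{-1}(p_0+2Mx),
\]
using the local inverse that sends $p_0$ to $z^i$. The matrix $DT_i(0)=G_i^{-1}(G_i+2MI)$ is invertible. Let $\mu$ have a smooth radial density supported in a small closed disc $B$ centered at $0$, and put $\nu:=\frac12(T_{1\sharp}\mu+T_{2\sharp}\mu)$. Then $\nu$ has a smooth density, and its support is disjoint from $B$.

Let $y=T_i(x)$ with $x\in B$. For $B$ small enough, the function $(\xi,j)\mapsto H_j(y-\xi)-f(\xi)$ on $B\times\{1,2\}$ has the unique minimizer $(x,i)$. Indeed, $j\ne i$ is excluded because $9>6$, and for $j=i$ the function is strictly convex with a critical point at $x$. Call the minimum $g(y)$.

Every plan then satisfies $L_1+L_2\ge\int f\,d\mu+\int g\,d\nu$. Equality holds only for the plan $\gamma_i=\frac12(\mathrm{id},T_i)_\sharp\mu$, since each target determines its source and its agent. The two loads of this plan are equal, by the symmetry that exchanges the coordinates. It is therefore the unique solution of \eqref{eq:eot}.
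\end{proof}

\begin{proof}[Proof of the Example]
For $q=1$ we have $H_i(z)\ge p_0\cdot z$, with equality exactly on $\R_+z^i$. The plan in which agent $i$ translates $\mu/2$ by $z^i$ thus minimizes $L_1+L_2$. It has equal loads, so it solves \eqref{eq:eot}. It follows that in any solution the displacements of agent $i$ have the form $\rho z^i$ with $\rho\ge0$. The mean displacement is $(z^1+z^2)/2$, so $\int\rho\,d\gamma=1$. Hence $\int|y-x|^2d\gamma=5\int\rho^2d\gamma\ge5$, with equality only if $\rho=1$ almost everywhere. For a small disc, this forces the plan above.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ef}}\label{prv:ef}
\begin{proof}
Let $\gamma^0$ maximize $\prod_i(-L_i)$ over $\Gamma$, and put $v_i:=-L_i(\gamma^0)>0$. This plan is Pareto optimal. By the first-order condition, it minimizes $\sum_iL_i/v_i$. Theorem~\ref{thm:main} gives a bijective Monge plan $\gamma$ with the same loads.

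Let $f,g$ be the potentials of Appendix~\ref{prv:not} for the costs $c_i/v_i$. For every coupling $\pi$ of $\mu|_{X_j}$ and $\nu|_{Y_j}$,
\[
\frac1{v_i}\int u_i\,d\pi\le-\int_{X_j}f\,d\mu-\int_{Y_j}g\,d\nu=\frac1{v_j}\int u_j\,d\gamma_j=1 .
\]
Hence $V_i(X_j,Y_j)\le v_i=V_i(X_i,Y_i)$.
\end{proof}

\end{document}
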